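# A SHORT PROOF OF THE LI–QI STATIONARITY THEOREM FOR THE NEAREST LOW-RANK CORRELATION MATRIX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Qi recast the nearest low-rank correlation matrix problem as a nonconvex semidefinite program and proposed a sequential method for it. Their convergence theorem states that whenever the iterates and the multipliers of the subproblems converge along a subsequence, the limit is a stationary point. We prove this theorem in full by taking one trace and using one sign inequality. The proof needs no eigenvector analysis and no further subsequences, and the penalty parameter need not outgrow the Lagrange multiplier. It also covers a case that the original argument omits. The equivalence of the two problems is obtained from a one-line bound on the rank.

**Key words.** low-rank correlation matrix, nonconvex semidefinite programming, augmented Lagrangian method, stationary point

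**AMS subject classifications.** 90C22, 90C26, 90C33

## 1. Introduction.

This paper concerns the convergence theory of Li and Qi [5] for the problem

$$\begin{array}{ll}\min\limits_{X\in\mathcal S^n}&\frac12\|X-C\|^2\\ \text{s.t.}&\operatorname{diag}(X)=e,\ X\succeq0,\\ &\operatorname{rank}(X)\le r.\end{array}\tag{1}$$

Here $\mathcal S^n$ is the space of real symmetric matrices of order $n$, with inner product $\langle A,B\rangle=\operatorname{trace}(AB)$ and Frobenius norm $\|\cdot\|$, and $e$ is the all-ones vector. The data are $C\in\mathcal S^n$ and an integer $r$ with $1\le r\le n$. A matrix satisfying the first line of constraints is called a correlation matrix. Problem (1) arises in the calibration of interest rate models; see [5] for applications and for a review of numerical methods.

Li and Qi replace the rank constraint by a bilinear equation in $X$ and an auxiliary variable, which ranges over the compact set

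$$\mathcal U:=\{U\in\mathcal S^n\mid 0\preceq U\preceq I,\ \langle I,U\rangle=r\}.$$

Their reformulation reads as follows. We prove it in section 2.

THEOREM 1.1 ([5, Thm. 1.1]). *A matrix $\overline X$ is optimal for* (1) *exactly when, for some $\overline U$, the pair $(\overline X,\overline U)$ is optimal for*

$$\begin{array}{ll}\min\limits_{X,U\in\mathcal S^n}&\frac12\|X-C\|^2\\ \text{s.t.}&\operatorname{diag}(X)=e,\ X\succeq0,\\ &\langle X,U\rangle=n,\ U\in\mathcal U.\end{array}\tag{2}$$

*The two problems have the same optimal value.*

The sequential method of [5] alternates between an inexact augmented Lagrangian step in $X$ and an explicit update of $U$. The main theorem about it, [5, Thm. 3.2], assumes that the iterates and the multipliers of the subproblems converge along a subsequence. It concludes that the limit is feasible and stationary for (2), and that the updated multipliers of the bilinear constraint are bounded along the subsequence.

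The two theorems have different histories. In [5], Theorem 1.1 is derived from the semidefinite representation of the sum of the $r$ largest eigenvalues [7]. The underlying description of the rank constraint also appears in Dattorro [1, sect. 4.4]. More direct proofs of it were given by Delgado, Agüero, and Goodwin [2] and by Prakhya and Yurtsever [8, Lem. 2], the latter being the shortest we know. For the convergence theorem we know of no proof other than the original. The recent analyses of Hou, Peng, and Ding [4] and of Santos et al. [9] treat other augmented Lagrangian methods for semidefinite complementarity constraints, with other notions of stationarity.

Our main contribution is a short proof of the convergence theorem. Every matrix in $\mathcal U$ has trace $r$, so the trace of the dual residual shows that the multiplier estimate for the bilinear constraint converges along the given subsequence. Once this is established, each of the three conclusions takes a few lines. A second, smaller contribution is a further shortening of the proof of Theorem 1.1. Neither proof invokes a result of [5]. The quadratic rate of the inner Newton solver [5, Thm. 4.3] is a separate matter, which we neither use nor reprove.

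Section 2 defines stationary points and proves Theorem 1.1. Section 3 states the algorithm and proves the convergence theorem (Theorem 3.2). Section 4 compares the proofs with the earlier ones and gives two examples, and section 5 concludes.

Notation: $\operatorname{diag}(X)$ is the diagonal of $X$, and $\operatorname{Diag}(y)$ is the diagonal matrix with diagonal $y$. The positive semidefinite matrix nearest to $X$ is $[X]_+$. We write $0\preceq A\perp B\succeq0$ when $A\succeq0$, $B\succeq0$, and $\langle A,B\rangle=0$.

## 2. Preliminaries.

We use two elementary facts. The first is that $\langle A,B\rangle\ge0$ whenever $A,B\succeq0$. In particular,

$$n-\langle X,U\rangle=\langle X,I-U\rangle\ge0\quad\text{for every correlation matrix }X\text{ and every }U\in\mathcal U.\tag{3}$$

The second is the standard equivalence

$$X=[X-S]_+\iff 0\preceq X\perp S\succeq0.\tag{4}$$

Indeed, by the variational inequality for projections, the left side says that $X\succeq0$ and $\langle S,Y-X\rangle\ge0$ for all $Y\succeq0$. The choices $Y=0$, $Y=2X$, and $Y=X+vv^T$ give the right side. The converse follows from the first fact.

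**2.1. Stationary points of (2).** A feasible pair $(X,U)$ of (2) is *stationary* if there are $y\in\mathbb R^n$, $\mu,\nu\in\mathbb R$, and $R\in\mathcal S^n$ such that

$$\begin{cases}0\preceq X\ \perp\ X-C-\operatorname{Diag}(y)-\mu U\succeq0,\\ 0\preceq U\ \perp\ R-\mu X-\nu I\succeq0,\\ 0\preceq I-U\ \perp\ R\succeq0.\end{cases}\tag{5}$$

This is the KKT system [5, eq. (11)]. There the first two orthogonality relations are expanded, using feasibility, into

$$\tfrac12\|X-C\|^2+\tfrac12(\|X\|^2-\|C\|^2)-e^Ty-\mu n=0\qquad\text{and}\qquad\langle U,R\rangle=\mu n+\nu r.$$

**2.2. Proof of Theorem 1.1.** The two problems share an objective that does not involve $U$. It therefore suffices to show that a correlation matrix $X$ has rank at most $r$ if and only if $\langle X,U\rangle=n$ for some $U\in\mathcal U$.

*Proof.* If $\operatorname{rank}(X)\le r$, let $U$ be the orthogonal projector onto an $r$-dimensional subspace containing the range of $X$. Then $U\in\mathcal U$ and $\langle X,U\rangle=\operatorname{trace}(X)=n$.

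Conversely, let $U\in\mathcal U$ satisfy $\langle X,U\rangle=n$. The orthogonal projector $P$ onto the range of $X$ satisfies $P\preceq I$. Also $P\preceq\alpha X$ for some $\alpha>0$, since $X$ is positive definite on its range. Hence, by (3),

$$\operatorname{rank}(X)=\langle P,U\rangle+\langle P,I-U\rangle\le\langle I,U\rangle+\alpha\langle X,I-U\rangle=r.\qquad\square\tag{6}$$

## 3. The algorithm and its convergence.

We first recall the outer iteration of [5]. The analysis applies to any inner solver that meets the prescribed tolerance.

**3.1. Description of the algorithm.** Iteration $k$ approximately solves

$$\begin{array}{ll}\min\limits_{X\in\mathcal S^n}&\frac12\|X-C\|^2-\mu_k\big(\langle X,U^k\rangle-n\big)+\frac{c_k}2\big(\langle X,U^k\rangle-n\big)^2\\ \text{s.t.}&\operatorname{diag}(X)=e,\ X\succeq0.\end{array}$$

With multipliers $y\in\mathbb R^n$ and $S\in\mathcal S^n$ for the two constraints, its KKT residuals are

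$$\begin{aligned}R_p&:=\operatorname{diag}(X)-e,\\ R_d&:=X-C-\operatorname{Diag}(y)-\mu_kU^k+c_k\big(\langle X,U^k\rangle-n\big)U^k-S,\\ R_c&:=X-[X-S]_+.\end{aligned}$$

ALGORITHM 3.1 ([5, Alg. 3.1]).

**(S.0)** Take $X^0\in\mathcal S^n$, $\mu_0\in\mathbb R$, $c_0>0$, $\rho>1$, $\tau\ge0$, and tolerances $\epsilon_k\downarrow0$. Start with $k=0$.

**(S.1)** Let $U^k$ be the orthogonal projector onto the span of $r$ orthonormal eigenvectors of $X^k$ belonging to its $r$ largest eigenvalues.

**(S.2)** Compute $(X^{k+1},y^{k+1},S^{k+1})$ at which $\|R_p\|+\|R_d\|+\|R_c\|\le\epsilon_k$.

**(S.3)** Put

$$s_k:=\mu_k+c_k\big(n-\langle X^{k+1},U^k\rangle\big),\qquad\mu_{k+1}:=\max\{0,s_k\},\qquad c_{k+1}:=\max\{\rho c_k,\ \mu_{k+1}^{1+\tau}\}.$$

**(S.4)** Increase $k$ by one and return to (S.1).

Two remarks are in order.

(R1) The theory in [5] requires $\tau>0$, so that $c_k$ outgrows $\mu_k$. This device is due to Lu and Zhang [6]. We also allow $\tau=0$, which is the value used in the experiments of [5, sect. 5.4].

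(R2) The rules for choosing $U^k$ and $c_k$ enter our proof only through $U^k\in\mathcal U$ and $c_k\ge\rho^kc_0\to\infty$.

**3.2. Convergence to a stationary point.** The following is [5, Thm. 3.2], with the case $\tau=0$ included.

THEOREM 3.2. *For a run of Algorithm* 3.1*, assume that $(X^{k+1},y^{k+1},S^{k+1},U^k)\to(\overline X,\bar y,\overline S,\overline U)$ as $k\to\infty$ in an infinite index set $K$. Then*

(i) $\langle\overline X,\overline U\rangle=n$;

(ii) *the sequence $\{\mu_{k+1}\}_{k\in K}$ converges, and so is bounded;*

(iii) *the pair $(\overline X,\overline U)$ is stationary for* (2).

*Proof.* All limits are taken along $K$. By the definition of $s_k$, the condition $R_d\to0$ reads

$$X^{k+1}-C-\operatorname{Diag}(y^{k+1})-S^{k+1}-s_kU^k\to0.$$

Take traces. Since $\operatorname{trace}(U^k)=r>0$, the numbers $s_k$ converge to some $\bar s\in\mathbb R$. Thus $\mu_{k+1}\to\bar\mu:=\max\{0,\bar s\}$, which is (ii).

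We have $\overline U\in\mathcal U$ because $\mathcal U$ is closed. Passing to the limit in the three residuals and using (4) gives

$$\operatorname{diag}(\overline X)=e,\qquad\overline S=\overline X-C-\operatorname{Diag}(\bar y)-\bar s\,\overline U,\qquad0\preceq\overline X\perp\overline S\succeq0.\tag{7}$$

As $\mu_k\ge0$ for $k\ge1$ and $c_k\to\infty$, (3) yields

$$0\le n-\langle\overline X,\overline U\rangle=\lim\frac{s_k-\mu_k}{c_k}\le\lim\frac{s_k}{c_k}=0.\tag{8}$$

This is (i). So $(\overline X,\overline U)$ is feasible, and $0\preceq\overline X\perp I-\overline U\succeq0$.

For (iii), put $t:=\bar\mu-\bar s\ge0$ and $(y,\mu,\nu,R):=(\bar y-te,\ \bar\mu,\ 0,\ \bar\mu\overline X)$. By (7), the right-hand matrices in the three lines of (5) are

$$\overline S+t(I-\overline U),\qquad0,\qquad\bar\mu\overline X.$$

They are positive semidefinite and are orthogonal to $\overline X$, $\overline U$, and $I-\overline U$, respectively. $\square$

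## 4. Comparison with earlier proofs.

Nothing in this section is needed for the proofs above.

**4.1. The steps that are removed.**

(a) *Theorem* 3.2. The proof in [5] uses a separate limiting argument for each assertion. For (i), it divides the dual residual by $c_k$ and uses $\tau>0$ to get $\mu_k/c_k\to0$. For (ii), it argues by contradiction, dividing by $\mu_{k+1}$. For (iii), it extracts further subsequences along which the multipliers and the eigenvector matrices converge. It then identifies $\overline U$ with a spectral projector of $\overline X$, shows that the trailing eigenvalues of $\overline X$ vanish, and assembles $R$ from the leading ones. Here the trace and (8) do all the limiting work, and the spectral analysis is absent. Even Theorem 1.1 is not used.

Some ingredients are not new. The number $s_k$ is the classical multiplier update of the augmented Lagrangian method. The choice $\nu=0$ is that of [5], and $\bar\mu\overline X$ is their matrix $\overline R$ written without a basis. The shift by $t$ adds an abnormal multiplier, that is, a solution of the KKT system with the objective deleted. Such multipliers are known to exist for complementarity constraints; see Ding, Sun, and Ye [3, Prop. 4.1] and [4, Ex. 2.2 and sect. 5.2].

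(b) *Theorem* 1.1. Our proof of the easy direction is the usual one, as in [8]. For the converse, both [2] and [8] first pass from $\langle X,I-U\rangle=0$ to the matrix equation $X(I-U)=0$. Then [2] applies Sylvester's rank inequality, while [8] bounds the multiplicity of the eigenvalue $1$ of $U$. Inequality (6) replaces both steps by the monotonicity of the inner product. The gain here is modest, since those proofs were already short.

**4.2. Two examples.** Let $E$ be the $2\times2$ matrix of ones.

E1 *The case $\bar s<0$ occurs.* The proof in [5] assumes $s_k\ge0$ on $K$ while establishing (ii), where this is harmless. It then reuses the resulting estimate in (iii) to obtain [5, eq. (30)], namely

$$\overline X-C-\operatorname{Diag}(\bar y)-\bar\mu\overline U-\overline S=0.\tag{9}$$

With inexact solves, (9) can fail. Take $n=2$, $r=1$, $C=2E$, $X^0=E$, $\mu_0=0$, $c_0=1$, $\rho=2$, $\epsilon_k=4\cdot2^{-k}$, and any $\tau\ge0$. Choose

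$$X^{k+1}=(1+2^{-k})E,\qquad y^{k+1}=0,\qquad S^{k+1}=0.$$

By induction, $U^k=E/2$, $\mu_k=0$, $c_k=2^k$, and $s_k=-2$. The residuals are $R_p=2^{-k}e$, $R_d=2^{-k}E$, and $R_c=0$. Their norms sum to $(2+\sqrt2)2^{-k}\le\epsilon_k$, so this is a valid run, and it converges. Yet the left side of (9) equals $-E$. Our proof takes $t=2$ and produces the correct multiplier $y=-2e$, with slack matrix $2I-E$.

E2 *The hypothesis on $(y^{k+1},S^{k+1})$ cannot be deleted.* Take $n=3$, $r=1$, $\mu_0=0$, and

$$X^0=C=\begin{bmatrix}E&0\\0&1\end{bmatrix},\qquad U:=\frac12\begin{bmatrix}E&0\\0&0\end{bmatrix},\qquad d:=(1,1,0)^T.$$

The eigenvalues of $C$ are $2,1,0$. If $X^k=C$, then $U^k=U$, and the triple

$$X^{k+1}=C,\qquad y^{k+1}=-(\mu_k+c_k)d,\qquad S^{k+1}=(\mu_k+c_k)\big(\operatorname{Diag}(d)-U\big)$$

makes all three residuals zero. In this run $(X^{k+1},U^k)=(C,U)$ for every $k$. This pair is infeasible, because $\langle C,U\rangle=2<3$.

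## 5. Conclusion.

Under its original hypothesis of subsequential convergence, the stationarity theorem of Li and Qi rests on the constant trace of $U^k$ and on the signs of $\mu_k$ and $\langle\overline X,I-\overline U\rangle$. By (R2), the same proof applies to any other rule for choosing $U^k\in\mathcal U$ and to any positive penalty sequence tending to infinity. Example E2 shows that convergence of the iterates alone is not enough. It would be useful to have conditions on $C$ and $X^0$ that keep the multipliers of the subproblems bounded.
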